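\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fdd}{\overset{f.d.d.}{\longrightarrow}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Linear processes with coefficients $i^{-1}\ell(i)$:\\ failure of the L\'evy limit at index one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a causal linear process with i.i.d.\ innovations $\eps_i$ and coefficients $i^{-1}\ell(i)$, where $\ell$ is positive and slowly varying. Xu proved that its normalized partial sums converge to a stable L\'evy process when the innovations are attracted to a stable law of index $\alpha\in(1,2]$. The process can also exist for $\alpha=1$, and we show that the theorem does not extend to this index, for any $\ell$.

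For $\alpha=1$ we give a necessary and sufficient condition for a scaling limit to exist. Up to scale and drift, the limit is a convex combination of a $1$-stable L\'evy process and an independent line with $1$-stable slope. If the coefficients are not summable, every combination occurs, and we characterize the innovations for which both terms are present. For every $\ell$ and every slowly varying $g$, we construct symmetric innovations with $\E|\eps_0|g(|\eps_0|)<\infty$ for which all combinations are subsequential limits. Finally, arbitrary i.i.d.\ innovations give no scaling limits other than these combinations and the stable L\'evy processes of index $\alpha\in(1,2]$.
\end{abstract}

\section{Introduction}

Let $\ell$ be a positive function, slowly varying at infinity, and let $\eps_i$, $i\in\mathbb Z$, be non-degenerate i.i.d.\ random variables. We study the linear process $X=\{X_n:n\in\mathbb N\}$ given by
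\begin{equation}\label{lp}
X_n=\sum_{i=1}^\infty(a_i\eps_{n-i}-\kappa_i),\qquad a_i=i^{-1}\ell(i).
\end{equation}
We call $X$ \emph{well defined} if the series converges a.s.\ for some constants $\kappa_i$. We take $\kappa_i=0$ whenever possible, in particular for symmetric innovations. Put
\[
S_k=\sum_{n=1}^kX_n,\qquad L(k)=\sum_{i=1}^ka_i .
\]
A process $Y$ is a \emph{scaling limit} of $X$ if its value at time $1$ is non-degenerate and, for some $A_N>0$ and $m_N\in\mathbb R$,
\begin{equation}\label{scal}
\big\{\mathcal S_N(t):t\ge0\big\}\fdd\{Y_t:t\ge0\},\qquad \mathcal S_N(t)=\frac{S_{[Nt]}-[Nt]m_N}{A_N}.
\end{equation}
The arrow stands for convergence of finite-dimensional distributions.

Xu \cite{X} considered centered innovations with infinite variance in the domain of attraction of an $\alpha$-stable law, $\alpha\in(1,2]$. In that case (\ref{scal}) holds with an $\alpha$-stable L\'evy process as the limit, $m_N=0$ and $A_N=L(N)b_N$, where $b_N$ is a norming sequence for sums of the innovations. For $\alpha<1$ the process is not well defined. The only index to which the theorem could be extended is therefore $\alpha=1$.

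Stable limit theorems for linear processes go back to \cite{A,DR}, and convergence in Skorokhod's $M_1$ topology to \cite{AT}. For summable coefficients, Balan, Jakubowski and Louhichi \cite[Theorem 2.1]{BJL} showed that the usual L\'evy limit theorem holds if and only if the innovations outside the observation window are negligible. They allow $\alpha=1$ for symmetric innovations. Single partial sums with very general coefficients are treated in \cite{PSXY}, with an implicit normalizer. For the coefficients in (\ref{lp}), nonlinear functionals are studied in \cite{XXY}. Yu \cite{Y} added tempering, and obtained a second-order limit and, for $1<\alpha<2$, convergence in the $M_1$ topology. In both papers these coefficients are considered only for $\alpha>1$. We know of no result on the partial sum process when $\alpha=1$ and the coefficients are not summable.

In this paper we settle the case $\alpha=1$. The innovations from the remote past, which are negligible for $\alpha>1$, may now contribute a random linear trend.

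To state the results, write $T(x)=\P(|\eps_0|>x)$. The innovations are in the domain of attraction of a $1$-stable law if and only if
\begin{equation}\label{tail}
T\text{ is regularly varying with index }-1\quad\text{and}\quad\lim_{x\to\infty}\frac{\P(\eps_0>x)}{T(x)}=p\in[0,1].
\end{equation}
Under (\ref{tail}), $X$ is well defined if and only if $\sum_iT(1/a_i)<\infty$; see Section 2. Let $Z$ be the L\'evy process with
\[
\ln\E e^{\iota uZ_1}=\int\big(e^{\iota ux}-1-\iota ux1_{\{|x|\le1\}}\big)\,\nu(dx),\qquad
\nu(dx)=\frac{p1_{\{x>0\}}+(1-p)1_{\{x<0\}}}{x^2}\,dx .
\]
Let $Z'$ be a copy of $Z_1$ independent of $Z$, and set
\[
Y^\rho_t=(1-\rho)Z_t+\rho\,tZ',\qquad 0\le\rho\le1 .
\]
The two extreme cases are standard examples of self-similar stable processes \cite[Chapter 7]{ST}. Only $Y^0$ has independent increments. Finally, for large $N$ define
\begin{equation}\label{theta}
b_N=\inf\{x>0:T(x)\le1/N\},\qquad \theta_N=\sum_{j>N}T\Big(\frac{L(N)b_N}{Na_j}\Big).
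\end{equation}

\begin{theorem}\label{t1}
Assume (\ref{tail}) and let $X$ be well defined. Then $X$ has a scaling limit if and only if $\theta_N$ converges to some $\theta\in[0,\infty]$. In that case, for suitable $A_N$ and $m_N$,
\[
\mathcal S_N\fdd Y^\rho,\qquad \rho=\frac{\theta}{1+\theta}\quad(\rho=1\text{ if }\theta=\infty),
\]
and every scaling limit has the law of $\{cY_t^\rho+c't\}$ for some $c>0$ and $c'\in\mathbb R$. One may take $A_N=(1+\theta)L(N)b_N$ if $\theta<\infty$, while $A_N/(L(N)b_N)\to\infty$ if $\theta=\infty$. For symmetric innovations one may take $m_N=0$. These statements also hold along any subsequence.
\end{theorem}

Thus the conclusion of \cite{X} holds at $\alpha=1$ exactly when $\theta_N\to0$. Both terms of $Y^\rho$ are present exactly when a second regular variation condition holds, with $L(N)$ as the variable.

\begin{theorem}\label{t2}
{\rm(i)} Assume (\ref{tail}), let $X$ be well defined and let $0<\theta<\infty$. Then $\theta_N\to\theta$ if and only if $L(N)\to\infty$ and
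\[
b_N\sim N\phi(L(N))
\]
for some function $\phi$ that is regularly varying with index $-1-1/\theta$.

{\rm(ii)} Suppose that $L(N)\to\infty$. For all $\rho,p\in[0,1]$ there are innovations satisfying (\ref{tail}), symmetric if $p=1/2$, for which $X$ is well defined and has the scaling limit $Y^\rho$.
\end{theorem}

\begin{corollary}\label{cor}
Let $a_i=1/i$, and assume (\ref{tail}) and $\E|\eps_0|<\infty$.

{\rm(i)} For $0<\rho<1$, $Y^\rho$ is a scaling limit if and only if $T(x)\sim x^{-1}\phi(\ln x)$ with $\phi$ regularly varying of index $-1/\rho$.

{\rm(ii)} If a L\'evy process is a scaling limit, then $\E|\eps_0|\ln^q(1+|\eps_0|)<\infty$ for every $q>0$.
\end{corollary}

For example, if $a_i=1/i$ and the innovations are symmetric with $T(x)\sim x^{-1}(\ln x)^{-\gamma}$, then for every $\gamma>1$
\[
\Big\{\frac{S_{[Nt]}}{N(\ln N)^{1-\gamma}}:t\ge0\Big\}\fdd\Big\{Z_t+\frac{tZ'}{\gamma-1}:t\ge0\Big\}.
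\]
The next theorem shows that neither a choice of $\ell$ nor a slowly varying strengthening of the first moment rescues the result of \cite{X}.

\begin{theorem}\label{t3}
Let $\ell$ be any positive slowly varying function, and let $g:[0,\infty)\to(0,\infty)$ be locally bounded and slowly varying. There are symmetric innovations satisfying (\ref{tail}) and $\E|\eps_0|g(|\eps_0|)<\infty$ such that $X$ is well defined and every $Y^\rho$, $0\le\rho\le1$, is a scaling limit along some subsequence. In particular, $X$ has no scaling limit, and $S_N/(L(N)b_N)$ is not tight.
\end{theorem}

Our last theorem makes no assumption on the tails. It contains a converse to the theorem of \cite{X}.

\begin{theorem}\label{t4}
Let $X$ be well defined and let $Y$ be a scaling limit as in (\ref{scal}). Then exactly one of the following holds.
\begin{itemize}
\item[\rm(a)] The innovations are in the domain of attraction of an $\alpha$-stable law with $\alpha\in(1,2]$, and $Y$ is an $\alpha$-stable L\'evy process, possibly with drift.
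\item[\rm(b)] Condition (\ref{tail}) holds, and $Y$ has the law of $\{cY_t^\rho+c't\}$ with $c>0$ and $0\le\rho<1$.
\item[\rm(c)] $Y$ has the law of $\{tV\}$, where $V$ is a $1$-stable random variable.
\end{itemize}
In each case $\mathcal S_N$ also converges in $D[0,K]$ with the $M_1$ topology, for every $K>0$.
\end{theorem}

\begin{remark}
For $p=1/2$, the variable $Y_t^\rho$ is Cauchy with scale $\pi t/2$, whatever the value of $\rho$. So in Theorem \ref{t3} the single sum $S_N$, divided by a median of $|S_N|$, converges to a Cauchy law along the full sequence. The limit law of single sums therefore does not reveal the phenomenon.
\end{remark}

Below, $\iota=\sqrt{-1}$, $[x]$ is the integer part of $x$, and $\med$ denotes a median, chosen to be $0$ for a symmetric variable. We freely use the uniform convergence theorem, Potter's bounds, Karamata's theorem, asymptotic inversion and the existence of smooth versions of regularly varying functions \cite[Chapter 1]{BGT}. In particular, $L$ and
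\[
\tau_N=\ell(N)/L(N)
\]
are slowly varying, $\tau_N\to0$, $\sup_{j>N}a_j\sim a_N$, and
\begin{equation}\label{kar}
\ln\frac{L(N)}{L(N-1)}\sim\frac{\tau_N}N,\qquad
\frac1N\sum_{j>N}\Big(\frac{Na_j}{L(N)}\Big)^\beta\sim\frac{\tau_N^\beta}{\beta-1}\to0\quad(\beta>1).
\end{equation}

\section{Proof of Theorem \ref{t1}}

We first approximate $S_k$ by a random walk plus an independent line. This step needs only that $X$ is well defined. Throughout the section, $N$ may run through any fixed subsequence.

Let $(\eps_j')$ be an independent copy of $(\eps_j)$, and let $\xi_j=\eps_j-\eps_j'$. For a function $F$ of the innovations, write $F^s=F(\eps)-F(\eps')$. Then
\begin{equation}\label{weights}
S_k^s=\sum_{j=0}^{k-1}L(k-j)\xi_j+\sum_{j\ge1}\big(L(k+j)-L(j)\big)\xi_{-j}.
\end{equation}
Put $G(x)=\E\min(1,x^2\xi_0^2)$. This function is nondecreasing in $|x|$, and $G(\lambda x)\le\lambda^2G(x)$ for $\lambda\ge1$. By symmetrization and the three series theorem, $X$ is well defined if and only if $\sum_iG(a_i)<\infty$. Truncation and Kolmogorov's inequality give, for real weights $v_j$,
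\begin{equation}\label{max}
\P\Big(\sup_n\Big|\sum_{j=1}^nv_j\xi_j\Big|>1\Big)\le\sum_jG(v_j).
\end{equation}
We also use the classical symmetrization inequality
\begin{equation}\label{sym}
\P\big(\max_k|F_k-\med F_k|>x\big)\le2\,\P\big(\max_k|F^s_k|>x\big).
\end{equation}
Given $A_N>0$, define
\[
\Gamma_N(x)=NG\Big(\frac{xL(N)}{A_N}\Big)+\sum_{j>N}G\Big(\frac{xNa_j}{A_N}\Big)
\]
and consider the condition
\begin{equation}\label{tight}
\lim_{x\downarrow0}\limsup_{N\to\infty}\Gamma_N(x)=0 .
\end{equation}
It implies that $\limsup_N\Gamma_N(x)<\infty$ for every $x$, and that $\Gamma_N(x_N)\to0$ whenever $x_N\to0$.

\begin{lemma}\label{l1}
If $S_N^s/A_N$ is tight, then (\ref{tight}) holds.
\end{lemma}

\begin{proof}
Write $S_N^s/A_N=\sum_jv_j\xi_j$. The characteristic function $\varphi$ of $\xi_0$ takes values in $[0,1]$. Since $1-y^{-1}\sin y\ge\min(1,y^2)/7$,
\[
\sum_jG(xv_j)\le7\int_0^1\sum_j\big(1-\varphi(uxv_j)\big)\,du\le-7\int_0^1\ln\E e^{\iota uxS_N^s/A_N}\,du .
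\]
By tightness, the right side tends to $0$ as $x\downarrow0$, uniformly in $N$. For large $N$ we have $L(N-j)\ge L(N)/2$ if $0\le j\le N/2$, and $L(N+j)-L(j)\ge Na_j/3$ if $j>N$. Hence (\ref{weights}) gives $\Gamma_N(x/3)\le2\sum_jG(xv_j)$.
\end{proof}

Define the independent variables
\[
W_k=\sum_{j=0}^{k-1}\eps_j,\qquad R_N=\sum_{j>N}(a_j\eps_{-j}-\kappa_j).
\]

\begin{proposition}\label{red}
Under (\ref{tight}) there are constants $d_N$, equal to $0$ for symmetric innovations, such that for all $K\ge1$ and $\eta>0$,
\[
\max_{0\le k\le KN}\P\big(|S_k-L(N)W_k-k(R_N+d_N)|>\eta A_N\big)\to0 .
\]
\end{proposition}

\begin{proof}
As in \cite{BJL,X}, we separate the past from the observation window. Let $U_k=L(N)W_k+kR_N$ and write $S_k-U_k=P_k+Q_k$, where
\[
P_k=S_k-\sum_{j=0}^{k-1}L(k-j)\eps_j-kR_N,\qquad Q_k=\sum_{i=1}^k\big(L(i)-L(N)\big)\eps_{k-i}.
\]

\noindent\textbf{The past.} We claim that
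\begin{equation}\label{past}
\max_{k\le KN}|P_k-\med P_k|=o_\P(A_N).
\end{equation}
Fix $\delta\in(0,1)$ and put $M=2K^2/\delta$. By (\ref{weights}), $P_k^s=\mathrm I_{k,1}+\mathrm I_{k,2}-\mathrm I_{k,3}+\mathrm I_{k,4}$, where
\begin{align*}
\mathrm I_{k,1}&=\sum_{1\le j\le\delta N}\big(L(k+j)-L(j)\big)\xi_{-j},&
\mathrm I_{k,2}&=\sum_{\delta N<j\le MN}\big(L(k+j)-L(j)\big)\xi_{-j},\\
\mathrm I_{k,3}&=k\sum_{N<j\le MN}a_j\xi_{-j},&
\mathrm I_{k,4}&=\sum_{n=1}^k\sum_{j>MN}(a_{j+n}-a_j)\xi_{-j}.
\end{align*}
For monotone weights, summation by parts bounds $|\sum v_j\xi_{-j}|$ by $3\max|v_j|$ times the largest absolute partial sum of the $\xi_{-j}$ involved. We apply this to the weights $L(k+j)-L(N)$ and $L(j)-L(N)$. For large $N$ and uniformly in $k\le KN$, they are bounded by $L(N)$ in $\mathrm I_{k,1}$ and are $o(L(N))$ in $\mathrm I_{k,2}$. In $\mathrm I_{k,3}$ we have $KNa_j=O(\ell(N))=o(L(N))$. Thus (\ref{max}) gives
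\[
\P\big(\max_k|\mathrm I_{k,1}|>\eta A_N\big)\le\delta\,\Gamma_N(6/\eta),\qquad
\P\big(\max_k|\mathrm I_{k,i}|>\eta A_N\big)\le M\,\Gamma_N(o(1))\quad(i=2,3).
\]

In $\mathrm I_{k,4}$ we have $n/j\le\delta/(2K)$, so $|a_{j+n}-a_j|\le\delta a_j/K$ for large $N$. Replace each $\xi_{-j}$ by $\xi_{-j}1_{\{\delta Na_j|\xi_{-j}|\le A_N\}}$. This changes nothing outside an event of probability at most $\Gamma_N(\delta)$. After the replacement, each inner sum has $L^2$ norm at most $A_N\Gamma_N(\delta)^{1/2}/(KN)$. Summing over $n\le KN$, we get
\[
\P\big(\max_k|\mathrm I_{k,4}|>\eta A_N\big)\le\Gamma_N(\delta)+\eta^{-1}\Gamma_N(\delta)^{1/2}.
\]
Let $N\to\infty$ and then $\delta\downarrow0$. Together with (\ref{sym}), this proves (\ref{past}).

\medskip\noindent\textbf{The window.} Splitting $Q_k$ at $i=\delta N$, we find in the same way that
\[
\max_{k\le KN}\P(|Q_k^s|>\eta A_N)\le\delta\,\Gamma_N(1/\eta)+K\,\Gamma_N(o(1)).
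\]
Put $d(k)=\med P_k+\med Q_k$, which depends on $N$ but not on $K$. For all $K$ and $\eta$ we now have
\begin{equation}\label{dk}
\max_{k\le KN}\P\big(|S_k-U_k-d(k)|>\eta A_N\big)\to0 .
\end{equation}

\noindent\textbf{The centering.} It remains to replace $d(k)$ by a linear function. Let $\chi_l$ be the characteristic function of $U_l/A_N$. By (\ref{max}), $\P(|U_l^s|>yA_N)\le K\Gamma_N(K/y)$ for $l\le KN$. So there is $u_0>0$ such that $|\chi_l(u)|\ge1/2$ for $|u|\le u_0$, $l\le KN$ and large $N$.

The variable $S_{k+l}-S_k$ has the law of $S_l$, and $U_{k+l}-U_k$ has the law of $U_l$. Hence (\ref{dk}) yields
\[
\chi_l(u)e^{\iota u(d(k+l)-d(k))/A_N}=\chi_l(u)e^{\iota ud(l)/A_N}+o(1),
\]
uniformly in $|u|\le u_0$ and $k,l\le KN$. It follows that
\[
\Delta_N:=\max_{k,l\le KN}|d(k+l)-d(k)-d(l)|=o(A_N).
\]
We finish with a doubling argument in the spirit of Hyers \cite{H}. Put $d_N=d(N)/N$ and $e(k)=d(k)-kd_N$. Since $e(N)=0$, we have $|e(k+N)-e(k)|\le\Delta_N$ for $k\le KN$. If $k$ maximizes $|e|$ on $\{0,\dots,N\}$, then
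\[
2|e(k)|\le|e(2k)|+\Delta_N\le|e(k)|+2\Delta_N .
\]
Thus $\max_{k\le KN}|e(k)|\le(K+2)\Delta_N=o(A_N)$.
\end{proof}

For arbitrary constants $\mu_N$ and $m_N$, set
\begin{equation}\label{wV}
w_N(t)=\frac{L(N)\big(W_{[Nt]}-[Nt]\mu_N\big)}{A_N},\qquad
V_N=\frac{N\big(R_N+d_N+L(N)\mu_N-m_N\big)}{A_N}.
\end{equation}
These are independent. Under (\ref{tight}), Proposition \ref{red} gives
\begin{equation}\label{dec}
\mathcal S_N(t_N)=w_N(t_N)+\frac{[Nt_N]}NV_N+o_\P(1)
\end{equation}
for every bounded sequence $t_N\ge0$. By Skorokhod's theorem for random walks \cite{S}, if $w_N(1)$ converges in law, then $w_N$ converges to a L\'evy process, both in finite-dimensional distributions and in the $J_1$ topology.

\begin{proof}[Proof of Theorem \ref{t1}]
Under (\ref{tail}), $\P(|\xi_0|>x)\sim2T(x)$, so Karamata's theorem gives $G(1/x)\sim4T(x)$. This justifies the criterion for $X$ to be well defined. Put
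\[
r_N=\frac{L(N)b_N}N,\qquad\Theta_N(r)=\sum_{j>N}T(r/a_j),
\]
so that $\theta_N=\Theta_N(r_N)$. We have $NT(b_N)\to1$, the sequence $r_N$ is slowly varying, and $\inf_{j>N}r_N/a_j\sim b_N/\tau_N\to\infty$. Consequently, if $\liminf x_N/r_N>0$, then
\begin{equation}\label{hom}
\Theta_N(\lambda x_N)\sim\lambda^{-1}\Theta_N(x_N)\quad\text{locally uniformly in }\lambda>0 .
\end{equation}

Suppose that $\theta_N\to\theta$. If $\theta<\infty$, take $A_N=(1+\theta)Nr_N$. If $\theta=\infty$, take $A_N=N\inf\{r:\Theta_N(r)\le1\}$; then $A_N/(Nr_N)\to\infty$ by (\ref{hom}). In both cases, again by (\ref{hom}),
\[
NT\big(A_N/L(N)\big)\to1-\rho,\qquad\Theta_N(A_N/N)\to\rho .
\]
Hence $\Gamma_N(x)\to4x$ for $x>0$, and (\ref{tight}) holds.

Consider positive weights with $\sup_jv_{N,j}\to0$ and $\sum_jT(1/v_{N,j})\to\lambda<\infty$. For every $x>0$,
\[
\sum_j\P(v_{N,j}\eps_0>x)\to\frac{\lambda p}x,\qquad\sum_j\P(v_{N,j}\eps_0<-x)\to\frac{\lambda(1-p)}x,
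\]
and $\sum_j\E\big[v_{N,j}^2\eps_0^2;\,v_{N,j}|\eps_0|\le x\big]\to\lambda x$. By the limit theorem for null arrays \cite[\S25]{GK}, the centered weighted sums converge to an infinitely divisible law with L\'evy measure $\lambda\nu$ and no Gaussian part. With a suitable centering, the limit is $\lambda Z_1$.

Apply this to $N$ weights equal to $L(N)/A_N$, and then to the weights $Na_j/A_N$, $j>N$. We can choose $\mu_N$ and $m_N$ so that $w_N(1)\to(1-\rho)Z_1$ and $V_N\to\rho Z'$ in law. In the symmetric case $\mu_N=m_N=0$ will do. Now (\ref{dec}) gives $\mathcal S_N\fdd Y^\rho$.

Conversely, let $Y$ be any scaling limit and let $\theta\in[0,\infty]$ be a limit point of $\theta_N$. Along a corresponding subsequence, the first part and the convergence of types theorem at $t=1$ show that $Y$ has the law of $\{cY_t^\rho+c't\}$ with $c>0$. Since $|\E e^{\iota uZ_1}|=e^{-\pi|u|/2}$,
\begin{equation}\label{ident}
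\frac{\ln|\E e^{\iota(Y_2-2Y_1)}|}{\ln|\E e^{\iota Y_1}|}=2(1-\rho).
\end{equation}
So $Y$ determines $\rho$, and $\theta_N$ has only one limit point. The ratio in (\ref{ident}) equals $2$ for a L\'evy process, so $Y$ is a L\'evy process only if $\rho=0$.
\end{proof}

\section{Proof of Theorem \ref{t2} and Corollary \ref{cor}}

The argument of $T$ in (\ref{theta}) exceeds $b_N$ by a factor of at least about $1/\tau_N$, which tends to infinity. Regular variation alone does not determine $T$ over such a range. The next lemma deals with this, by an argument related to the Bojani\'c--Seneta theorem \cite[Section 2.3]{BGT}. It does not assume that $X$ is well defined.

\begin{lemma}\label{l2}
Assume (\ref{tail}). Suppose that $r_N\sim s_N$, where $s_N$ eventually decreases strictly to $0$ and
\[
\lambda_N:=\ln(s_{N-1}/s_N)=O\big(\tau_N^{1/2}/N\big).
\]
Then $T(r_N/a_N)\sim\tau_N/N$. If moreover $\tau_N/(N\lambda_N)\to\theta\in[0,\infty]$, then $\theta_N\to\theta$.
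\end{lemma}

\begin{proof}
Let $N^*=[N/\tau_N]$. For large $N$ and $N<j\le N^*$, Potter's bound gives $\tau_j\le2\tau_N(j/N)^{1/2}\le2\tau_N^{1/2}$. Therefore
\[
\sum_{N<j\le N^*}\frac{\tau_j^{1/2}}j\le2\tau_N^{1/4}\ln(1/\tau_N)\to0 .
\]
By the hypothesis and (\ref{kar}), $s_{N^*}\sim s_N$ and $L(N^*)\sim L(N)$. Hence
\[
b_{N^*}=\frac{N^*r_{N^*}}{L(N^*)}\sim\frac{b_N}{\tau_N}=\frac{r_N}{a_N},
\]
and so $T(r_N/a_N)\sim1/N^*\sim\tau_N/N$.

Fix $\eta\in(0,1)$. We compare $T(r_N/a_j)$ with $T(s_j/a_j)\sim\tau_j/j$ by Potter's bounds. For large $N$ and all $j>N$,
\begin{equation}\label{pot}
(1-\eta)\Big(\frac{s_j}{s_N}\Big)^{1+\eta}\frac{\tau_j}j\le T\Big(\frac{r_N}{a_j}\Big)\le(1+\eta)\Big(\frac{s_j}{s_N}\Big)^{1-\eta}\frac{\tau_j}j .
\end{equation}
For $\beta>0$ we have $s_{j-1}^\beta-s_j^\beta\sim\beta\lambda_js_j^\beta$, so telescoping gives $\sum_{j>N}(s_j/s_N)^\beta\lambda_j\to1/\beta$. The last assertion follows on summing (\ref{pot}) over $j>N$ and letting $N\to\infty$ and then $\eta\downarrow0$.
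\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(i)]
Suppose that $L(N)\to\infty$ and $b_N\sim N\phi(L(N))$. Choose a smooth function $f(y)\sim y\phi(y)$ with $yf'(y)/f(y)\to-1/\theta$, and put $s_N=f(L(N))$. Then $s_N\sim r_N$ and $\lambda_N\sim\tau_N/(\theta N)$. Lemma \ref{l2} gives $\theta_N\to\theta$.

Conversely, suppose that $\theta_N\to\theta\in(0,\infty)$. Choose a smooth positive function $\widetilde T\sim T$ on $(0,\infty)$ such that $-x\widetilde T'(x)/\widetilde T(x)$ lies in $[1/2,3/2]$ and tends to $1$ at infinity. Define $\widetilde\Theta_N$ like $\Theta_N$, with $\widetilde T$ in place of $T$. This function is continuous and decreases strictly from $\infty$ to $0$, so we may define $s_N$ by
\[
\widetilde\Theta_N(s_N)=\theta .
\]
For fixed $r$, $\widetilde\Theta_N(r)$ decreases strictly to $0$ in $N$. Hence so does $s_N$. By (\ref{hom}), $\widetilde\Theta_N(\lambda r_N)\to\theta/\lambda$ for all $\lambda>0$, and so $s_N\sim r_N$. In particular, $\lambda_N=\ln(s_{N-1}/s_N)\to0$.

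Now compute $\widetilde\Theta_N(s_{N-1})$ in two ways, first by removing one term from $\widetilde\Theta_{N-1}(s_{N-1})$ and then from the logarithmic derivative of $\widetilde T$:
\[
\theta-\widetilde T(s_{N-1}/a_N)=\widetilde\Theta_N\big(s_Ne^{\lambda_N}\big)=\theta e^{-(1+o(1))\lambda_N}.
\]
Therefore
\[
\theta\lambda_N\sim T(r_N/a_N)=T(b_N/\tau_N).
\]
By Potter's bound, the right side is $O(\tau_N^{1/2}/N)$. So Lemma \ref{l2} applies and improves this to
\[
\theta\ln\frac{s_{N-1}}{s_N}\sim\frac{\tau_N}N\sim\ln\frac{L(N)}{L(N-1)} .
\]
Since $s_N\to0$, we conclude that $L(N)\to\infty$. Define $f(L(N))=s_N$, with $\ln f(y)$ linear in $\ln y$ between these points. The slopes tend to $-1/\theta$, so $f$ is regularly varying with this index. Take $\phi(y)=f(y)/y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
Let $\theta=\rho/(1-\rho)\in[0,\infty]$. For large $N$, set
\[
s_N=\begin{cases}
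\exp\big(-\sum_{j\le N}\tau_j^{1/2}/j\big),&\theta=0,\\
L(N)^{-1/\theta},&0<\theta<\infty,\\
(\ln L(N))^{-2},&\theta=\infty .
\end{cases}
\]
The corresponding $\lambda_N$ are asymptotic to $\tau_N^{1/2}/N$, $\tau_N/(\theta N)$ and $2\tau_N/(N\ln L(N))$. In each case $s_N$ is slowly varying and tends to $0$, $\tau_N/(N\lambda_N)\to\theta$, and $\sum_js_j^{3/4}\tau_j/j<\infty$.

Choose a positive, continuous, strictly increasing function $B$ with $B(N)\sim Ns_N/L(N)$. Let $|\eps_0|=B(1/U)$ with $U$ uniform on $(0,1)$, and give $\eps_0$ an independent sign that is positive with probability $p$. Then (\ref{tail}) holds and $r_N\sim s_N$. The upper bound in (\ref{pot}) with $\eta=1/4$ shows that $\theta_N$ is finite for large $N$, so $X$ is well defined. Lemma \ref{l2} and Theorem \ref{t1} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $X$ is well defined because $\sum_iT(i)\le\E|\eps_0|$. We have
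\[
b_N/N\sim b_NT(b_N),\qquad L(N)\sim\ln b_N,\qquad b_{N+1}\sim b_N .
\]
So for regularly varying $\phi$, the relation $b_N\sim N\phi(L(N))$ is equivalent to $xT(x)\sim\phi(\ln x)$. Since $1+1/\theta=1/\rho$, part (i) follows from Theorems \ref{t1} and \ref{t2}.

In (ii), we know that $\theta_N\to0$. Let $\overline T(x)=\int_x^\infty T(y)\,dy$. For large $N$,
\[
r_N\theta_N\ge\overline T\big((N+1)r_N\big)\ge\overline T(b_N^2),\qquad r_N\sim b_NT(b_N)\ln b_N .
\]
Hence $\overline T(x^2)=o(xT(x)\ln x)$. Dividing by $x\ln x$ and integrating over $[y,y^2]$, we obtain $\overline T(y^4)=o(\overline T(y))$. By the ratio test,
\[
\int_e^\infty T(x)\ln^qx\,dx\le\sum_{n\ge0}4^{(n+1)q}\,\overline T\big(e^{4^n}\big)<\infty
\]
for every $q>0$. This gives the stated moments.
\end{proof}

\section{Proof of Theorem \ref{t3}}

\begin{proof}
The function $J(x)=\#\{j:a_j>1/x\}$ is regularly varying with index $1$, and $\sum_jT(1/a_j)=\E J(|\eps_0|)$. Let $g_1(x)=g(x)+J(x)/x$, which is slowly varying. Choose a continuous function $T_0$, equal to $1$ on $[0,1]$ and smooth on $(1,\infty)$, such that
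\[
T_0(x)\sim\frac c{xg_1(x)\ln^2x}
\]
for some $c>0$, and such that $-xT_0'(x)/T_0(x)$ lies in $[3/4,5/4]$ for $x>1$ and tends to $1$.

Let $\delta_k=1/(k+1)$ and $y_1=1$. We shall choose $x_k\ge2y_k$ inductively and put $y_{k+1}=x_k^2/y_k$. Define $T=1$ on $[0,1]$ and
\[
T(x)=\begin{cases}
T_0(x)\,(x/y_k)^{-\delta_k},&y_k\le x\le x_k,\\
T_0(x)\,(x/y_{k+1})^{\delta_k},&x_k\le x\le y_{k+1}.
\end{cases}
\]
For any choice of the $x_k$, this function is continuous, strictly decreasing on $[1,\infty)$ and regularly varying with index $-1$. Moreover, $T\le T_0$ and $-T'(x)\le2T_0(x)/x$ almost everywhere. Let $\eps_0$ be symmetric with tail $T$. Then
\[
\E|\eps_0|g_1(|\eps_0|)\le2\int_1^\infty g_1(x)T_0(x)\,dx<\infty .
\]
So the moment condition holds and $X$ is well defined. The same estimate for $T_0$ shows that $\sum_jT_0(r/a_j)<\infty$ for every $r>0$.

Suppose that $x_1,\dots,x_{k-1}$ have been chosen. We impose two requirements on $x_k$. Each holds for all large $x_k$, regardless of the later choices.

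\medskip\noindent\textbf{A small value of $\theta_N$.} Let $\widehat T$ be the tail obtained by taking $x_k=\infty$, and let $\widehat b_N,\widehat r_N,\widehat\theta_N$ be the associated quantities. Since $\widehat T$ is regularly varying with index $-1-\delta_k$, Potter's bound and (\ref{kar}) give, for large $N$,
\[
\widehat\theta_N\le\frac2N\sum_{j>N}\Big(\frac{Na_j}{L(N)}\Big)^{1+\delta_k/2}\to0 .
\]
Fix $N>k$ with $\widehat\theta_N<1/k$. If $x_k>\widehat b_N$, then $r_N=\widehat r_N$ and
\[
\theta_N\le\widehat\theta_N+\sum_{j:\ \widehat r_N/a_j>x_k}T_0(\widehat r_N/a_j).
\]
Thus $\theta_N<2/k$ if $x_k$ is large enough.

\medskip\noindent\textbf{A large value of $\theta_N$.} Let $M=[1/T(x_k)]$, so that $b_M\le x_k$. As $x_k\to\infty$ with $k$ fixed,
\[
M=x_k^{1+\delta_k+o(1)},\qquad r_M\le x_k^{-\delta_k+o(1)},\qquad y_{k+1}=x_k^{2+o(1)}.
\]
Every $j>M$ with $a_j>r_M/y_{k+1}$ contributes at least $T(y_{k+1})=T_0(y_{k+1})$ to $\theta_M$. Therefore
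\[
\theta_M\ge T_0(y_{k+1})\big(J(y_{k+1}/r_M)-M\big)\ge x_k^{\delta_k+o(1)}.
\]
Thus $M>k$ and $\theta_M>k$ if $x_k$ is large enough.

\medskip
With these choices, $\liminf\theta_N=0$ and $\limsup\theta_N=\infty$. Since $r_{N+1}\sim r_N$ and $T(r_N/a_{N+1})\to0$, (\ref{hom}) gives $\theta_{N+1}=(1+o(1))\theta_N+o(1)$. So the increments of $\theta_N/(1+\theta_N)$ tend to $0$, and every $\rho\in[0,1]$ is a limit point of this sequence. All the assertions now follow from Theorem \ref{t1}; the failure of tightness comes from a subsequence with $\theta_N\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{t4}}

\begin{proof}
By Lemma \ref{l1}, condition (\ref{tight}) holds. By (\ref{max}) and (\ref{sym}), $L(N)W_N/A_N$ is tight about its median. In (\ref{wV}), choose $\mu_N$ so that $\E\arctan w_N(1)=0$. Then $w_N(1)$ is tight, and so is $V_N$ by (\ref{dec}). Every subsequence thus has a further subsequence along which $w_N$ converges to a L\'evy process $\zeta$ and $V_N$ converges to an independent variable $V$. For each such pair,
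\begin{equation}\label{rep}
\{Y_t\}\overset d=\{\zeta_t+tV\},\qquad\E\arctan\zeta_1=0 .
\end{equation}

\noindent\textbf{The law of $\zeta$ is unique.} If $\psi$ is the characteristic exponent of $\zeta$, then
\[
\E\exp\Big(\iota\big(uY_1+v(Y_2-Y_1)-(u+v)(Y_3-Y_2)\big)\Big)=e^{\psi(u)+\psi(v)+\psi(-u-v)}.
\]
The difference $D$ of two such exponents is continuous and vanishes at $0$. So it satisfies $D(u)+D(v)+D(-u-v)=0$, and hence is linear. As $D(-u)=\overline{D(u)}$, the two laws of $\zeta_1$ differ by a shift. The shift is zero by (\ref{rep}). Therefore $w_N$ converges to $\zeta$ along the full sequence.

\medskip\noindent\textbf{The slope is $1$-stable or constant.} Fix an integer $q\ge2$. The variables
\[
R_{N,h}=\sum_{i>N}\big(a_i\eps_{-(qi-h)}-\kappa_i\big),\qquad h=0,\dots,q-1,
\]
are independent copies of $R_N$. Let $F_N=N\big(R_N-q^{-1}\sum_hR_{N,h}\big)$. In $F_N^s$, the weight of $\xi_{-j}$ is $Na_j=o(L(N))$ for $N<j\le qN$. For $j=qi-h$ with $i>N$, it is $N(a_{qi-h}-a_i/q)=o(Na_i)$, uniformly in $i$. By (\ref{max}),
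\[
\P(|F_N^s|>\eta A_N)\le q\,\Gamma_N(o(1))\to0 .
\]
Hence $V_N$ differs from an average of $q$ independent copies of itself by a constant plus $o_\P(1)$. These constants are bounded, by tightness. So each limit $V$ satisfies
\[
V\overset d=q^{-1}\big(V^{(1)}+\dots+V^{(q)}\big)+c_q
\]
for every $q$, with independent copies $V^{(h)}$ of $V$ and a constant $c_q$. This means that $V$ is $1$-stable or constant.

\medskip\noindent\textbf{The three cases.} If $\zeta_1$ is constant, then it is $0$ and (c) holds. Otherwise, the convergence of $w_N(1)$ shows that the innovations are in the domain of attraction of an $\alpha$-stable law and that $\zeta$ is $\alpha$-stable. Then $G$ is regularly varying at $0$ with index $\alpha$, and $\sum_iG(a_i)<\infty$ forces $\alpha\ge1$.

If $\alpha=1$, Theorem \ref{t1} gives (b); here $\rho<1$ because $Y_2-2Y_1$ is non-degenerate. If $\alpha>1$, fix $\beta\in(1,\alpha)$. For every $x>0$, Potter's bound and (\ref{kar}) give, for large $N$,
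\[
\sum_{j>N}G\Big(\frac{xNa_j}{A_N}\Big)\le\frac{2\Gamma_N(x)}N\sum_{j>N}\Big(\frac{Na_j}{L(N)}\Big)^\beta\to0 .
\]
By (\ref{max}), $V$ is constant, and (a) holds. The three cases are clearly exclusive.

\medskip\noindent\textbf{Tightness in the $M_1$ topology.} As in \cite{AT,Y}, the reason is that positive coefficients spread a large innovation monotonically. By \cite[Theorem 12.12.3]{W}, it suffices to show that $\sup_{t\le K}|\mathcal S_N(t)|$ is tight and that two quantities tend to $0$ in probability as $N\to\infty$ and then $\delta\downarrow0$. The first is the oscillation of $\mathcal S_N$ on $[0,\delta]$ and on $[K-\delta,K]$. The second is the largest distance from $\mathcal S_N(t_2)$ to the segment joining $\mathcal S_N(t_1)$ and $\mathcal S_N(t_3)$, over $t_1<t_2<t_3\le t_1+\delta$ in $[0,K]$.

Extend $w_N$ by $0$ to negative times, and put
\[
\widetilde w_N(t)=\sum_{i\ge1}\frac{a_i}{L(N)}\,w_N\Big(t-\frac{i-1}N\Big)
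=\frac1{A_N}\sum_{j=0}^{[Nt]-1}L([Nt]-j)(\eps_j-\mu_N).
\]
By (\ref{past}), there are deterministic functions $e_N$ such that
\begin{equation}\label{unif}
\sup_{t\le K}\big|\mathcal S_N(t)-\widetilde w_N(t)-tV_N-e_N(t)\big|=o_\P(1).
\end{equation}
Fix $\delta>0$. Since $L$ is slowly varying and $\sup_{t\le K}|w_N(t)|$ is tight, $\widetilde w_N$ is uniformly within $o_\P(1)$ of the convex combination
\[
w_{N,\delta}(t)=\sum_{i\le\delta N}\frac{a_i}{L([\delta N])}\,w_N\Big(t-\frac{i-1}N\Big)
\]
on $[0,K]$. The process $\zeta$ has no fixed discontinuities. So for any $t_N\in[0,K]$, the oscillation of $w_N$ on $[t_N-2\delta,t_N+2\delta]$ tends to $0$ in probability as $N\to\infty$ and then $\delta\downarrow0$. In particular, $\widetilde w_N(t_N)-w_N(t_N)=o_\P(1)$. Comparing (\ref{unif}) with (\ref{dec}), we see that $e_N\to0$ uniformly on $[0,K]$. The conditions on the supremum and on the endpoints follow.

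Finally, let $\eta>0$. By $J_1$ tightness, for small $\delta$ and large $N$ the following holds with probability at least $1-\eta$: the half-line $(-\infty,K+1)$ splits into intervals longer than $2\delta$, on each of which $w_N$ oscillates by at most $\eta$. On any subinterval of length $2\delta$, $w_N$ is then within $\eta$ of a step function with at most one jump, which is monotone. Convex combinations of shifts of a monotone function are monotone. So on every interval of length $\delta$ in $[0,K]$, $w_{N,\delta}$ is within $\eta$ of a monotone function. By (\ref{unif}), the second quantity is then at most $2\eta+2\delta|V_N|+o_\P(1)$. This proves tightness, and with (\ref{scal}) it gives convergence in the $M_1$ topology.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} A. Astrauskas, Limit theorems for sums of linearly generated random variables. \emph{Lithuanian Math. J.} 23 (1983), 127--134.

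\bibitem{AT} F. Avram and M. S. Taqqu, Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction. \emph{Ann. Probab.} 20 (1992), 483--503.

\bibitem{BJL} R. Balan, A. Jakubowski and S. Louhichi, Functional convergence of linear processes with heavy-tailed innovations. \emph{J. Theoret. Probab.} 29 (2016), 491--526.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{DR} R. Davis and S. Resnick, Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Ann. Probab.} 13 (1985), 179--195.

\bibitem{GK} B. V. Gnedenko and A. N. Kolmogorov, \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, 1954.

\bibitem{H} D. H. Hyers, On the stability of the linear functional equation. \emph{Proc. Nat. Acad. Sci. USA} 27 (1941), 222--224.

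\bibitem{PSXY} M. Peligrad, H. Sang, Y. Xiao and G. Yang, Limit theorems for linear random fields with innovations in the domain of attraction of a stable law. \emph{Stochastic Process. Appl.} 150 (2022), 596--621.

\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem{S} A. V. Skorokhod, Limit theorems for stochastic processes with independent increments. \emph{Theory Probab. Appl.} 2 (1957), 138--171.

\bibitem{W} W. Whitt, \emph{Stochastic-Process Limits}. Springer, 2002.

\bibitem{XXY} Y. Xiong, F. Xu and J. Yu, Limit theorems for functionals of linear processes in critical regions. arXiv:2502.20956, 2025.

\bibitem{X} F. Xu, A limit theorem for some linear processes with innovations in the domain of attraction of a stable law. arXiv:2306.10893, 2023.

\bibitem{Y} Q. Yu, Limit theorems for tempered linear processes with innovations in the domain of attraction of a stable law. arXiv:2608.01674, 2026.

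\end{thebibliography}

\end{document}
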